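\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{ozn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{nas}{Corollary}[section]
\newtheorem{lema}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{zau}{Remark}[section]
\newtheorem{pry}{Example}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\md}{\mathcal}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{The price of finite data in robust filtering of sequences with periodically stationary seasonal increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider sequences whose multiplicative seasonal increment, of integer or fractional order, is periodically stationary. Its covariance matrix lies in a given compact convex set and its spectrum is otherwise arbitrary. A finite linear functional is estimated from noisy observations over $N$ later and $L\ge N$ earlier periods. Suppose that the least order $d$ of a unit root is below two. Under a regularity condition on the known noise density and a nondegeneracy condition at the unit roots, we prove that the minimax error exceeds its value for the doubly infinite record by $(1+o(1))\,c\,\kappa(d,L/N)N^{-1-d}$, uniformly in $L\le\infty$. Nonlinear estimates do no better. The function $\kappa$ does not depend on the model, and we find it in closed form for an infinite past and for a symmetric window. For $d=1$ these two values differ by the factor $8\pi^2/3$. The law extends to higher non-even orders when the uncertainty constraint is active at every frequency.
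\end{abstract}

\section{Introduction}

Seasonal time series are commonly made stationary by an operator
\begin{equation}\label{chi}
\chi(B)=(1-B^{s_1})^{d_1}\cdots(1-B^{s_r})^{d_r},
\end{equation}
where $B$ is the backward shift. The best known case is the operator $(1-B)(1-B^{12})$ of the airline model of Box and Jenkins \cite{BJ}. Fractional orders $d_j$ describe seasonal long memory. Covariances that change with the season lead to the periodically correlated sequences of Gladyshev \cite{Gl}.

A filter that extracts such a signal from noise sees only finitely many observations after the date of interest, and in practice only finitely many before it. The resulting loss is a central concern in trend estimation, see Proietti and Luati \cite{PL}. For a known state space model, under the usual stability conditions, it decreases exponentially with the lag \cite{AM}. Finite sections of optimal filters for more general known spectra are studied by Yang \cite{Ya}.

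When the spectrum is uncertain one uses minimax filters, surveyed by Kassam and Poor \cite{KP}. Pinsker \cite{Pi} found the two-sided minimax filter under a quadratic constraint. Golubev and Pinsker \cite{GP} determined minimax risks of filtering, interpolation and extrapolation for responses of a linear system. Vastola and Poor \cite{VP} reduced the design of robust causal filters and fixed-lag smoothers to a search for least favourable spectra, and Franke \cite{Fr} treated prediction. Luz and Moklyachuk \cite{LM1,LM2} posed the problem for sequences with periodically stationary increments \eqref{chi} and derived Lagrange equations for the least favourable densities. More recently, Kargin et al.\ \cite{Ka} characterized causal filters that are robust in a Wasserstein ball, and Liu and Seiler \cite{LS} proved that $H_\infty$ performance with a growing preview tends to the non-causal one. We know of no earlier result that says how unit roots affect the amount of data a minimax filter needs.

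This article answers that question for the signal classes $\md D_0^1,\dots,\md D_0^4$ of \cite{LM1}. Let $R_{N,L}$ be the minimax error when $N$ later and $L\ge N$ earlier periods are observed, and let $R$ be the minimax error for the whole sequence. Suppose that the least order $d$ of a root of $\chi$ is below two. This holds whenever the longest lag is differenced to an order below two. Under the noise condition \eqref{noise} and the nondegeneracy condition \eqref{nondeg} we prove that
\[
R_{N,L}-R\sim c\,\kappa(d,L/N)\,N^{-1-d}.
\]
Here $c$ is a sum over the roots of order $d$, read off from the two-sided filter, and
\[
\kappa(d,\infty)=\frac{2}{(1+d)\Gamma(-d/2)^2},\qquad
\kappa(d,1)=\frac4\pi\,\Gamma(1+d)\sin\frac{\pi d}{2}\sum_{n\ge1}n^{-1-d}.
\]
So the convergence is polynomial, and the weakest unit root sets its rate. In the airline model the seasonal roots decide, and the double root of the trend does not. Moreover, the two ends of the record do not act separately. If they did, a symmetric window would lose twice as much as a window with an infinite past. For $d=1$ it loses $8\pi^2/3\approx26.3$ times as much.

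The proof shows that the loss concentrates at distance of order $1/N$ from the roots, where the matrix problem becomes a scalar extremal problem on the line. We solve that problem with two classical ideas. For an infinite past we truncate a square root, as Landau \cite{La} did in his coefficient problem (see also \cite{MR}). For a symmetric window we use one-sided approximation of Beurling--Selberg type \cite{Va}. The minorant we need belongs to the family studied by Carneiro and Littmann \cite{CL}, and related vanishing conditions appear in \cite{LSp}.

The article has the following plan. Section 2 states the problem and solves it for the doubly infinite record. Section 3 treats the extremal problem. Section 4 contains the main theorem, examples, and a version with uncertain noise. The main theorem is proved in the Appendix.

\section{Sequences with periodically stationary seasonal increments}

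\subsection{Notation and definitions}

Fix a period $T$, lags $1\le s_1<\dots<s_r$ and real orders $d_j>0$. We group a sequence $\xi(n)$ into the columns $\vec\xi(n)=(\xi(nT),\dots,\xi(nT+T-1))^\top$. Following \cite{LM1}, we say that $\xi$ has periodically stationary increments if $\vec y=\chi(B)\vec\xi$ is stationary. We assume that $\vec y$ has mean zero and a spectral density matrix $W(\lambda)$.

Put $dm=d\lambda/2\pi$ on the circle. We choose signs so that $B$ acts as multiplication by $e^{i\lambda}$, and we regard filters as row-valued functions of $\lambda$. Thus $u(B)\vec y(0)$ has variance $\int uWu^*dm$. The set of unit roots is
$\md M=\{\nu \bmod 2\pi: s_j\nu\in2\pi\mathbb Z\text{ for some }j\}$, and
\[
\chi(\lambda)=\prod_{\nu\in\md M}(1-e^{i(\lambda-\nu)})^{d_\nu},\qquad
d_\nu=\sum_{j:\,s_j\nu\in2\pi\mathbb Z}d_j,\qquad
\rho_\nu:=\lim_{\lambda\to\nu}\frac{|\chi(\lambda)|}{|\lambda-\nu|^{d_\nu}} .
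\]

We observe $\vec\zeta=\vec\xi+\vec\eta$, where $\vec\eta$ is stationary, has mean zero and is uncorrelated with the signal. Except in Subsection 4.2 its density $g$ is known, and
\begin{equation}\label{noise}
g(\lambda)=g_1(\lambda)G(\lambda).
\end{equation}
Here $G$ is a positive definite real-analytic matrix function on the circle. The scalar function $g_1$ is measurable, lies between two positive constants and is continuous at the points of $\md M$. For $T=1$ only the conditions on $g_1$ remain. For a row $h$ we write $|h|_g^2=hgh^*$.

Sequences may be complex. If all data are real, averaging over the symmetry $\lambda\mapsto-\lambda$ combined with conjugation shows that the minimax values are the same for real sequences and real filters.

\subsection{Admissible densities and the minimax error}

Let $\md S$ be a compact convex set of nonnegative definite matrices that contains a positive definite one. A density $W$ is \emph{admissible} if $\int W\,dm\in\md S$. The classes $\md D_0^1,\dots,\md D_0^4$ of \cite{LM1} correspond to the sets of $\Sigma\ge0$ with, respectively,
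\[
\Sigma=P,\qquad \Tr\Sigma=p,\qquad \Sigma_{kk}=p_k\ (1\le k\le T),\qquad \Tr(B_1\Sigma)=p,
\]
where $P,B_1$ are positive definite and $p,p_k>0$.

\medskip
\textbf{Filtering problem.} Estimate a finite sum $A\vec\xi=\sum_{k\ge0}\vec a(k)^\top\vec\xi(-k)$ from the values $\vec\zeta(n)$, $-L\le n\le N$.
\medskip

Put $A(\lambda)=\sum\vec a(k)^\top e^{ik\lambda}$ and let $L$ be at least its degree. For $L=\infty$ this is the problem of \cite{LM1} with the functional moved $N$ steps into the past. As there, a linear estimate has the form $A\vec\zeta-F(B)\vec\zeta(0)$, where $F=\chi u$ acts on the increments. Its mean square error is
\begin{equation}\label{mse}
\Delta(F;W)=\int uWu^*dm+\int|A-F|_g^2\,dm .
\end{equation}
The supremum $\Delta(F)$ over admissible $W$ is finite exactly when $u$ is bounded.

\begin{ozn}
Let $\md F_{N,L}$ be the set of $F$ such that $F/\chi$ is bounded and the Fourier coefficients of $F$ vanish outside $[-N,L]$. The minimax errors are
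\[
R_{N,L}=\inf_{F\in\md F_{N,L}}\Delta(F),\qquad R=R_{\infty,\infty}.
\]
\end{ozn}

The next two lemmas use standard arguments. The first is a form of the duality of Yuen, Kennedy and Lax \cite{YKL}. Put $\ell(\Lambda)=\max_{\Sigma\in\md S}\Tr(\Sigma\Lambda)$. For $\Lambda\ge0$ let
\[
\md E(\Lambda)=\{u:u^*u\le\Lambda\}=\{v\Lambda^{1/2}:|v|\le1\}.
\]

\begin{lema}\label{dual}
For bounded $u$, the supremum of $\int uWu^*dm$ over admissible $W$ equals $\min\{\ell(\Lambda):u(\lambda)\in\md E(\Lambda)\text{ a.e.}\}$.
\end{lema}

\begin{proof}
If $u^*u\le\Lambda$, then $\int uWu^*dm\le\ell(\Lambda)$. Conversely, let $\phi(\Sigma)$ be the supremum over $W\ge0$ with $\int W\,dm=\Sigma$. This function is finite, concave and positively homogeneous on the cone $\Sigma\ge0$, whose interior meets $\md S$. Fenchel's duality theorem \cite[Theorem 31.1]{Ro} gives a Hermitian $\Lambda$ with $\ell(\Lambda)=\sup_{\md S}\phi$ and $\Tr(\Sigma\Lambda)\ge\phi(\Sigma)$ for all $\Sigma\ge0$. Taking $\Sigma=xx^*$ for a column $x$, we get $x^*\Lambda x\ge\operatorname{ess\,sup}|ux|^2$. Hence $u^*u\le\Lambda$ a.e.
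\end{proof}

\begin{lema}\label{nonlin}
For any measurable estimate based on $\vec\zeta(n)$, $-L\le n\le N$, the supremum of its mean square error over admissible stationary Gaussian signals, in independent Gaussian noise, is at least $R_{N,L}$.
\end{lema}

\begin{proof}
Consider the convex set of admissible $W$ for which $W/|\chi|^2$ is bounded. These belong to stationary signals. They give the same supremum $\Delta(F)$ for every $F\in L_2$. Indeed, we may set any admissible $W$ to zero where $W/|\chi|^2$ is large, and restore its integral by adding $|\chi|^2$ times a constant nonnegative matrix.

For such $W$ and Gaussian sequences the best estimate is linear. Its error is the minimum of \eqref{mse} over $F\in L_2$ with frequencies in $[-N,L]$. Comparison with $F=0$ shows that all minimizers lie in one ball of $L_2$. This ball is weakly compact, and \eqref{mse} is convex and weakly lower semicontinuous in $F$ and affine in $W$. By the minimax theorem \cite{Si}, $\sup_W\min_F=\min_F\sup_W\ge R_{N,L}$.
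\end{proof}

\subsection{Filtering from the doubly infinite record}

Let $F_\Lambda(\lambda)$ be the point of the ellipsoid $|\chi(\lambda)|\md E(\Lambda)$ nearest to $A(\lambda)$ in the norm $|\cdot|_{g(\lambda)}$. Put
\[
\Psi(\Lambda)=\ell(\Lambda)+\int|A-F_\Lambda|_g^2\,dm,\qquad b(\lambda)=A(\lambda)g(\lambda).
\]

\begin{lema}\label{noncausal}
We have $R=\min_{\Lambda\ge0}\Psi(\Lambda)$. The function $F_0=F_\Lambda$ and the numbers
\begin{equation}\label{cnu}
c_\nu=\rho_\nu\big(b(\nu)\Lambda b(\nu)^*\big)^{1/2},\qquad \nu\in\md M,
\end{equation}
are the same for all minimizers $\Lambda$. Uniformly for $\Lambda$ in a bounded set, all $\lambda$, and $F\in|\chi|\md E(\Lambda)$,
\begin{equation}\label{local}
0\le|A-F|_g^2-|A-F_\Lambda|_g^2=2\big[\,|\chi|(b\Lambda b^*)^{1/2}-\re Fb^*\big]+O(|\chi|^2).
\end{equation}
\end{lema}

\begin{proof}
By Lemma \ref{dual}, $R$ is the infimum of $\ell(\Lambda)+\int|A-F|_g^2dm$ over pairs with $F\in|\chi|\md E(\Lambda)$ a.e. Minimizing in $F$ gives $\Psi$, which is continuous and tends to infinity with $\Lambda$. Since $\Delta$ is strictly convex, its minimizer $F_0$ is unique.

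On the ellipsoid, $|A-F|_g^2=|A|_g^2-2\re Fb^*+O(|\chi|^2)$, and the maximum of $\re Fb^*$ is $|\chi|(b\Lambda b^*)^{1/2}$. This proves \eqref{local}. It also shows that $2c_\nu$ is the limit of $(|A|_g^2-|A-F_0|_g^2)/|\lambda-\nu|^{d_\nu}$ at $\nu$, which does not involve $\Lambda$.
\end{proof}

Our nondegeneracy condition is
\begin{equation}\label{nondeg}
c_\nu>0\quad\text{for all }\nu\in\md M .
\end{equation}
Write a minimizer as $\Lambda=J^*J$, where $J$ has full row rank, and put
\begin{equation}\label{aV}
a=AGJ^*,\qquad V=JGJ^*.
\end{equation}
The ellipsoid consists of the rows $vJ$ with $|v|\le|\chi|$. Without this constraint the best $v$ would be $aV^{-1}$.

\begin{ozn}
The problem is \emph{saturated} if, for some minimizer $\Lambda$, we have $|aV^{-1}|>|\chi|$ at every frequency.
\end{ozn}

\begin{zau}\label{trace}
For $\md D_0^2$ and $\md D_0^4$ one can take $\Lambda=\gamma^2I$ and $\Lambda=\gamma^2B_1$, respectively. If $A\not\equiv0$ then $\gamma>0$, because $\Psi$ decreases linearly in $\gamma$ at $0$. For these classes \eqref{nondeg} says just that $A(\nu)\ne0$ on $\md M$.

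For $\md D_0^2$, saturation means $|A|>\gamma|\chi|$. Since $p\gamma^2\le\Psi(0)$, it holds for all large $p$ if $A$ has no zeros. If moreover $g=g_1I$ and a single value is estimated, so that $|A|=1$, we get Pinsker's filter:
\begin{equation}\label{pinsker}
A-F_0=(1-\gamma|\chi|)_+A,\quad
p\gamma=\int g_1|\chi|(1-\gamma|\chi|)_+dm,\quad c_\nu=\gamma\rho_\nu g_1(\nu).
\end{equation}
\end{zau}

\section{The extremal problem at a unit root}

The \emph{spectrum} of a polynomially bounded function on $\mathbb R$ is the support of its distributional Fourier transform, with signs such that $e^{itx}$ has spectrum $\{t\}$.

\begin{ozn}
For $d>0$ and $0<\theta\le\infty$, call $\Phi$ \emph{feasible} if $|\Phi(x)|\le|x|^d$ and the spectrum of $\Phi$ lies in $[-1,\theta]$. Put
\[
\md I(\Phi)=\frac1\pi\int_{\mathbb R}\big(|x|^d-\re\Phi(x)\big)dx,\qquad
\kappa(d,\theta)=\inf\{\md I(\Phi):\Phi\text{ feasible}\}.
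\]
\end{ozn}

The integrand is nonnegative. The dilation $\Phi\mapsto q^{-d}\Phi(qx)$ preserves the bound, multiplies the spectrum by $q$ and multiplies $\md I$ by $q^{-1-d}$.

\begin{thm}\label{model}
Let $d>0$ not be an even integer.

\textup{(a)} With $\beta=\lceil d/2\rceil-1/2$ and the modified Bessel functions $I_\beta,K_\beta$,
\begin{equation}\label{ksym}
\kappa(d,1)=\frac{2^{d+3}}{\pi^2}\Big|\sin\frac{\pi d}2\Big|\int_0^\infty s^d\,\frac{K_\beta(s)}{I_\beta(s)}\,ds .
\end{equation}
For $d<2$ this equals $\frac4\pi\Gamma(1+d)\sin\frac{\pi d}2\sum_{n\ge1}n^{-1-d}$.

\textup{(b)} If $d<2$, then $\kappa(d,\infty)=2/\big((1+d)\Gamma(-d/2)^2\big)$.

\textup{(c)} The infimum is attained. The function $\kappa(d,\cdot)$ is finite, positive, nonincreasing and continuous on $(0,\infty]$.
\end{thm}

We fix two Schwartz functions with spectrum in $(-1,1)$. The first satisfies $0\le\omega\le1=\omega(0)$, and we put $\omega_\delta(x)=\omega(\delta x)$. The second, $\Omega$, has Fourier transform equal to $1$ near $0$, and we put $\Omega_n(x)=n\Omega(nx)$.

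We also use the following division property. If $|\Phi|\le|x|^d$ and $\Phi$ has spectrum in $[-q,\infty)$, then
\begin{equation}\label{divide}
\Phi=(-ix)^dQ,\qquad |Q|\le1,\qquad e^{iqx}Q\in H^\infty ,
\end{equation}
where Hardy spaces refer to the upper half-plane. Indeed, $e^{iqx}\Phi/(1-ix)^{d+1}$ lies in $H^2$ and $(-ix)^d/(1-ix)^{d+1}$ is outer. Their quotient is bounded on the line, so it lies in $H^\infty$ by Smirnov's theorem \cite{Du}.

\subsection{A symmetric window}

\begin{proof}[Proof of \textup{(a)}]
Let $k=\lceil d/2\rceil$, $\sigma=2k-d\in(0,2)$ and $C_d=\frac2\pi|\sin\frac{\pi d}2|$. Then
\[
|x|^d=C_d\,x^{2k}\int_0^\infty\frac{s^{1-\sigma}}{x^2+s^2}\,ds .
\]
The function $j(x)=\Gamma(\beta+1)(x/4)^{-\beta}J_\beta(x/2)$ is even and entire of exponential type $1/2$. Poisson's integral for $J_\beta$ gives $|j(x)|\le1\le j(is)$ for real $x,s$. Define
\begin{equation}\label{phistar}
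\Phi_*(x)=C_d\,x^{2k}\int_0^\infty\Big(1-\frac{j(x)^2}{j(is)^2}\Big)\frac{s^{1-\sigma}}{x^2+s^2}\,ds .
\end{equation}
Then $0\le\Phi_*\le|x|^d$, with equality on the right at the zeros of $j$. For each $s$ the integrand is bounded on $\mathbb R$ and entire of type at most $1$, so its spectrum lies in $[-1,1]$. By dominated convergence \eqref{phistar} converges as a tempered distribution. Hence $\Phi_*$ is feasible for $\theta=1$.

We have $2k=2\beta+1$ and $\int_0^\infty xJ_\beta(x)^2(x^2+s^2)^{-1}dx=I_\beta(s)K_\beta(s)$, see \cite[6.535]{GR}. Therefore
\[
\int_{\mathbb R}\frac{x^{2k}j(x)^2}{j(is)^2(x^2+s^2)}\,dx=2s^{2\beta}\frac{K_\beta(s/2)}{I_\beta(s/2)} .
\]
Since $1-\sigma+2\beta=d$, integration in $s$ shows that $\md I(\Phi_*)$ is the right side of \eqref{ksym}. The integrand there is $O(s^{1-\sigma})$ at $0$ and decays exponentially, so the value is finite. For $d<2$ use $K_{1/2}(s)/I_{1/2}(s)=\pi/(e^{2s}-1)$.

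To prove optimality we use the quadrature formula of Frappier and Olivier \cite{FO}, in the form due to Grozev and Rahman \cite{GRa}. Let $x_n$ be the positive zeros of $j$. There are weights $w_n>0$ such that $\int|x|^{2\beta+1}D(x)\,dx=\sum w_nD(x_n)$ for every even entire $D$ of type at most $1$ for which the integral converges absolutely.

Let $\Phi$ be feasible with $\md I(\Phi)<\infty$. Passing to its real even part changes neither feasibility nor $\md I$. By the Paley--Wiener--Schwartz theorem, $\Phi$ and $\Phi_*$ are entire of type at most $1$. Both are even and $O(|x|^d)$ at $0$, so both are divisible by $x^{2k}$. Their difference is integrable, and $D=(\Phi_*-\Phi)/x^{2k}$ is nonnegative at every $x_n$. Thus $\int(\Phi_*-\Phi)\,dx\ge0$, that is, $\md I(\Phi)\ge\md I(\Phi_*)$.
\end{proof}

\subsection{An infinite past}

\begin{proof}[Proof of \textup{(b)}]
Let $\alpha=d/2\in(0,1)$ and $C=1/|\Gamma(-\alpha)|$. In the closed upper half-plane put
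\[
\psi(x)=(-ix)^\alpha=C\int_0^\infty\frac{1-e^{ixt}}{t^{1+\alpha}}\,dt,\qquad
\tau(x)=C\int_1^\infty\frac{e^{ixt}}{t^{1+\alpha}}\,dt,
\]
\[
E(x)=\psi(x)+\tau(x)=\frac C\alpha+C\int_0^1\frac{1-e^{ixt}}{t^{1+\alpha}}\,dt .
\]
By Plancherel's theorem $\|\tau\|_2^2=2\pi C^2/(1+d)$. So we must show that $\pi\kappa(d,\infty)=\|\tau\|_2^2$.

The function $E$ is entire, and $\re E\ge C/\alpha$ in the closed upper half-plane. Put $Q_*(x)=\overline{E(\bar x)}/E(x)$. Then $e^{ix}Q_*$ is analytic and $O(1+|x|)$ in that half-plane, and has modulus $1$ on the line. By the Phragm\'en--Lindel\"of principle it lies in $H^\infty$. Hence $\psi^2Q_*$ is feasible. Substituting $\psi=E-\tau$ gives, on the line,
\[
|\psi|^2-\re(\psi^2Q_*)=|\tau|^2-\re(\tau^2Q_*).
\]
The function $\tau^2Q_*=\tau\cdot(e^{-ix}\tau)\cdot(e^{ix}Q_*)$ lies in $H^1$ and so has integral zero. Thus $\pi\md I(\psi^2Q_*)=\|\tau\|_2^2$.

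For the lower bound it suffices, by dilation, to consider $\Phi$ with spectrum in $[-q,\infty)$, where $q<1$. Write $\Phi=\psi^2Q$ as in \eqref{divide}. The function $e^{-ix}(E^2-\psi^2)=e^{-ix}\tau(\tau+2\psi)$ is analytic and polynomially bounded in the half-plane. So $Q(E^2-\psi^2)$ has spectrum in $[1-q,\infty)$, and its integral against $\omega_\delta$ vanishes for small $\delta$. Therefore
\begin{align*}
\pi\md I(\Phi)&\ge\int\omega_\delta\big(|\psi|^2-\re Q\psi^2\big)=\int\omega_\delta\big(|\psi|^2-\re QE^2\big)\\
&\ge\int\omega_\delta\big(|\psi|^2-|E|^2\big)=-\int\omega_\delta\big(|\tau|^2+2\re\tau\bar\psi\big).
\end{align*}
Write $\psi=E_1-\tau_1$ with $\tau_1=C\int_{1/2}^\infty e^{ixt}t^{-1-\alpha}dt$. The spectrum of $E_1$ lies in $[0,1/2]$, so $\int\omega_\delta\tau\bar E_1=0$ for $\delta<1/2$. Also $\int\omega_\delta\tau\bar\tau_1\to\int\tau\bar\tau_1=\|\tau\|_2^2$ as $\delta\to0$. The lower bound thus tends to $-\|\tau\|_2^2+2\|\tau\|_2^2=\|\tau\|_2^2$.
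\end{proof}

\subsection{General windows}

\begin{proof}[Proof of \textup{(c)}]
For $\theta<\theta'<\infty$, dilation gives
\[
\kappa(d,\theta')\le\kappa(d,\theta)\le(\theta'/\theta)^{1+d}\kappa(d,\theta').
\]
Together with (a), this proves finiteness and continuity at finite $\theta$. Clearly also $\kappa(d,\infty)\le\kappa(d,\theta)$.

The quotients $\Phi/|x|^d$ of feasible functions form a weak-star compact subset of $L_\infty$. The functional $\md I$ is lower semicontinuous there, being the supremum of the integrals over bounded intervals. So the infimum is attained. If it were zero, $|x|^d$ would be feasible. But away from the origin its Fourier transform is a nonzero multiple of $|t|^{-1-d}$, because $d$ is not even.

It remains to prove continuity at $\theta=\infty$. Let $\Phi=(-ix)^dQ$ be a minimizer for $\theta=\infty$. Let $Q_n$ be the convolutions of $Q$ with Fej\'er kernels. Then $|Q_n|\le1$, the spectrum of $Q_n$ lies in $[-1,n]$, and $Q_n\to Q$ a.e.

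For $h>0$ put $Y(x)=(h-ix)^{d-\lceil d\rceil}$. Its spectrum lies in $[0,\infty)$, and $|Y(x-t)/Y(x)-1|\le C_h|t|(1+|t|)$. Hence $|Y*\Omega_n-Y|\le C_h'|Y|/n$. If $h=h_n\to0$ slowly enough, the functions
\[
\Phi_n=(1+C_h'/n)^{-1}(-ix)^{\lceil d\rceil}(Y*\Omega_n)\,Q_n
\]
satisfy $|\Phi_n|\le|x|^d$, have spectrum in $[-1,2n]$ and tend to $\Phi$ a.e.

The convex combination $\omega_\delta\Phi_n+(1-\omega_\delta)\Phi_*$ obeys the same bound and has compact spectrum in $[-1-\delta,\infty)$. By dominated convergence its value of $\md I$ tends to $\md I(\Phi)$ when first $n\to\infty$ and then $\delta\to0$. A dilation by $1/(1+\delta)$ makes it feasible for a finite $\theta$.
\end{proof}

\section{Minimax (robust) filtering from finite data}

\subsection{The minimax error in classes $\md D_0$}

Assume that some order $d_\nu$ is not an even integer. Let $d$ be the least such order and put
\[
c=\sum_{\nu\in\md M:\ d_\nu=d}c_\nu .
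\]

\begin{thm}\label{main}
Let conditions \eqref{noise} and \eqref{nondeg} hold. Suppose that $d<2$ or that the problem is saturated. Then, as $N\to\infty$, uniformly in $N\le L\le\infty$,
\begin{equation}\label{law}
R_{N,L}-R=(1+o(1))\,c\,\kappa(d,L/N)\,N^{-1-d}.
\end{equation}
\end{thm}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

By Lemma \ref{nonlin}, no nonlinear estimate improves on \eqref{law}. This includes estimates that first learn the spectrum from the data. The proof constructs finite moving averages that attain \eqref{law}. For the original scalar sequence, $N$ and $L$ count full periods. Incomplete periods at the ends do not matter, since $R_{N,L}$ is monotone in both indices.

\begin{zau}
The theorem does not cover unsaturated problems in which all $d_\nu\ge2$, or problems in which all $d_\nu$ are even. Under \eqref{noise} and \eqref{nondeg}, Steps 1--3 of the proof still give $R_{N,L}-R=O(N^{-q})$ there for every $q<3$. For saturated problems with all orders even they give this for every $q$. We have no closed form for $\kappa$ outside cases (a) and (b) of Theorem \ref{model}.
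\end{zau}

\begin{pry}
Let $T=1$, $A=1$, $g=\sigma^2$ and $\chi(B)=(1-B)(1-B^s)$ with $s\ge2$. The root $0$ has order $2$. The roots $\nu=2\pi k/s$, $0<k<s$, have order $1$ and $\rho_\nu=2s\sin(\pi k/s)$. By \eqref{pinsker}, $c=2\gamma\sigma^2s\cot(\pi/2s)$. Since $\kappa(1,\infty)=1/(4\pi)$ and $\kappa(1,1)=2\pi/3$, for every increment variance $p>0$ we have
\[
R_{N,\infty}-R\sim\frac{\gamma\sigma^2s\cot(\pi/2s)}{2\pi N^2},\qquad
R_{N,N}-R\sim\frac{4\pi\gamma\sigma^2s\cot(\pi/2s)}{3N^2}.
\]
For the same small excess error, a symmetric moving average must wait about $\sqrt{8\pi^2/3}\approx5.1$ times as long as a filter that uses the whole past.
\end{pry}

\begin{pry}
In the following case the saddle point is explicit at every lag, which gives an independent check of \eqref{law}. Let $T=1$, $A=1$, $g=\sigma^2$, $\chi(B)=(1-B^s)^d$ with $0<d<2$, and $p\ge2^{d+3}\sigma^2/\cos^2(\pi d/4)$.

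Write $\chi^{1/2}=1-\sum_{k\ge1}e_ke^{iks\lambda}$, where $e_k>0$ and $\sum e_k=1$. Let $\psi_n$ be the partial sum up to $n=\lfloor N/s\rfloor$. As a polynomial in $e^{i\lambda}$ it has no zeros in the closed disc. Put $S_n=1+\sum_{k\le n}e_k^2$ and
\[
\gamma_n=\frac{\sigma^2S_n}{p+\sigma^2\int|\chi|^2dm},\qquad
W^0=\sigma^2\Big(\frac{|\psi_n|^2}{\gamma_n}-|\chi|^2\Big),\qquad
u^0=\gamma_n\frac{\bar\psi_n}{\psi_n}.
\]
We have $\re\psi_n\ge\frac12\re\chi^{1/2}\ge\frac12\cos(\pi d/4)|\chi|^{1/2}$ and $\gamma_n\le2\sigma^2/p$. So $W^0\ge0$, and $\int W^0dm=p$.

If $\chi u\in\md F_{N,\infty}$, then $u$ has no frequencies below $-N$, because $\chi$ is outer. All frequencies of $\chi-\psi_n^2$ exceed $N$. Hence
\[
\Delta(\chi u;W^0)=\sigma^2\int\big(1-2\re u\psi_n^2+|u\psi_n|^2/\gamma_n\big)dm\ge\sigma^2(1-\gamma_nS_n),
\]
with equality for $u=u^0$. Since $|u^0|$ is constant, the error of $u^0$ is the same for all admissible $W$. Thus $W^0$ is least favourable and $R_{N,\infty}=\sigma^2(1-\gamma_nS_n)$. The relation $e_k\sim k^{-1-d/2}/|\Gamma(-d/2)|$ now gives \eqref{law} for $L=\infty$, with $c=\gamma\sigma^2s^{1+d}$.
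\end{pry}

\subsection{The minimax error in classes $\md D_0\times\md D_V^U$ and $\md D_0\times\md D_\eps$}

Now let the noise density be uncertain too. We take the signal class $\md D_0^2$, estimate a single value of the sequence by linear filters, and use two noise classes of \cite{LM1}:
\[
\md D_V^U=\Big\{g: g_-\le\Tr g\le g_+,\ \int\Tr g\,dm=q\Big\},
\]
\[
\md D_\eps=\Big\{g:\Tr g\ge g_-,\ \int\Tr g\,dm=q\Big\}.
\]
Here $0<g_-<g_+$ are continuous and $\int g_-dm<q<\int g_+dm$. In the second class $g_-$ is the uncontaminated part of the trace, and $g_+$ plays no role. The supremum in $\Delta(F)$ is now taken over the noise as well.

For $\md D_V^U$ let $g_0=g_+$ on $\{|\chi|<x_0\}$ and $g_0=g_-$ elsewhere, where $x_0>0$ is fixed by $\int g_0dm=q$. This is possible because the level sets of $|\chi|$ have measure zero. For $\md D_\eps$ let $g_0=g_-$. Let $\gamma$ be given by \eqref{pinsker} with $g_1=g_0$.

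\begin{nas}
Let $d<2$. For $\md D_0^2\times\md D_V^U$, relation \eqref{law} holds uniformly in $L\ge N$ with $c_\nu=\gamma\rho_\nu g_+(\nu)$. For $\md D_0^2\times\md D_\eps$ it holds for $L=N$ with $c_\nu=\gamma\rho_\nu g_-(\nu)$.
\end{nas}

\begin{proof}
Put $h=A-F$ and $h_0=(1-\gamma|\chi|)_+A$. For a given trace, the largest value of $hgh^*$ is $|h|^2\Tr g$.

For $\md D_V^U$ the worst noise term is therefore at least $\int|h|^2g_0dm$. Equality holds at $h_0$, since $|h_0|$ is a nonincreasing function of $|\chi|$. So $R$ is the same as for the known density $g_0I$, and Theorem \ref{main} gives the lower bound. For the function $h=A-vJ$ of Step 2 of the Appendix we have $|h|\ge|h_0|$. Its worst noise term thus exceeds that of $h_0$ by at most $\int(|h|^2-|h_0|^2)g_+dm$. Since $g_+=g_0$ near $\md M$ and $g_+/g_0$ is bounded, estimate \eqref{cost} remains valid.

For $\md D_\eps$ the worst noise term is $\int|h|^2g_0dm+(q-\int g_0dm)\|h\|_\infty^2$. We always have $\|h\|_\infty\ge1$, because $F$ tends to zero at the roots, and $\|h_0\|_\infty=1$. This gives the lower bound. For the upper bound use $\theta=1$ and the minimizers \eqref{phistar} in Step 2. Then $vJ$ is $A$ times a function with values in $[0,1]$, so $\|h\|_\infty=1$ again.

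In both cases Step 3 changes $h$ uniformly by less than any power of $1/N$.
\end{proof}

\section*{Appendix}

\emph{Proof of Theorem \ref{main}.}
By Theorem \ref{model}(c) it suffices to show that
\[
N^{1+d}(R_{N,L}-R)\to c\,\kappa(d,\theta_0)
\]
along every sequence with $N\to\infty$ and $L/N\to\theta_0\in[1,\infty]$. In Steps 1--3 we prove, for each finite $\theta>0$, that
\begin{equation}\label{upper}
\limsup N^{1+d}\big(R_{N,\lfloor\theta N\rfloor}-R\big)\le c\,\kappa(d,\theta).
\end{equation}
Letting $\theta\uparrow\theta_0$ then gives the upper bound. Step 4 gives the lower bound.

\medskip
\emph{Step 1. Regularity of the two-sided filter.}
Fix a minimizer $\Lambda=J^*J$. In the saturated case take the one from the definition. With the notation \eqref{aV} we have, off $\md M$,
\[
F_0=v_0J,\qquad v_0=a(V+\mu I)^{-1},
\]
where $\mu(\lambda)\ge0$ is the least number for which $|v_0|\le|\chi|$. If $a\ne0$, then $|a(V+\mu I)^{-1}|$ has a negative derivative in $\mu$. Also $g_1|a|=(b\Lambda b^*)^{1/2}$, so $a(\nu)\ne0$ on $\md M$ by \eqref{nondeg}.

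Where $|aV^{-1}|<|\chi|$ we have $\mu=0$. Where $|aV^{-1}|>|\chi|>0$, the implicit function theorem shows that $\mu$ is analytic. The set where $|aV^{-1}|=|\chi|$ is compact and disjoint from $\md M$. Near each of its points the equation $|a(V+\mu I)^{-1}|=|\chi|$ has an analytic solution $\mu_1$ vanishing at that point, and $\mu=\max(\mu_1,0)$. Hence $\mu$ is analytic outside $\md M$ and a finite set $\md Z$. At a point of $\md Z$ it vanishes and is smooth up to that point from each side. In the saturated case $\md Z$ is empty.

Near $\nu\in\md M$ we have $\mu\ge|a|/|\chi|-\|V\|\to\infty$, and $t=1/\mu$ solves
\[
t\,|a(I+tV)^{-1}|=|\chi| .
\]
By the implicit function theorem $t$ is a smooth function of the pair $(\lambda,|\chi(\lambda)|)$ near $(\nu,0)$. The same is true of
\[
v_0/|\chi|=a(I+tV)^{-1}/|a(I+tV)^{-1}|.
\]
So the $l$th derivative of $v_0/|\chi|$ in $\lambda$ is $O(|\lambda-\nu|^{-l})$. If $d_\nu$ is even, then $|\chi|$ and $v_0/|\chi|$ are smooth at $\nu$.

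\medskip
\emph{Step 2. Modification on short arcs.}
Fix $\delta\in(0,1)$ and put $M=(1-\delta)N$ and $\eps=N^{-1+\varrho}$. Choose $\varrho>0$ so small that $\eps^{1+2d}=o(N^{-1-d})$ and, if $d<2$, also $\eps^3=o(N^{-1-d})$.

We change $v_0$ on the arcs of radius $\eps$ around the points of $\md Z$ and around the roots of non-even order. They are disjoint for large $N$. On each arc let $x$ be $\lambda$ minus its centre, and let $\varphi=\varphi_0(x/\eps)$. Here $\varphi_0$ is smooth, $0\le\varphi_0\le1$, $\varphi_0=1$ on $[-\frac12,\frac12]$, and $\varphi_0=0$ outside $(-1,1)$. Off the arcs put $v=v_0$.

Around a point of $\md Z$ choose a constant $C$ with $\mu\le C\eps$ on the arc, and put
\[
v=a(V+\tilde\mu I)^{-1},\qquad\tilde\mu=(1-\varphi)\mu+\varphi C\eps .
\]
Since $\tilde\mu\ge\mu$, we have $|v|\le|\chi|$. Both $v$ and $v_0$ are within $O(\eps)$ of the unconstrained minimizer $aV^{-1}$. So this arc changes $\int|A-vJ|_g^2dm$ by $O(\eps^3)$.

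Around a root $\nu$ of non-even order let $\Phi_\nu$ attain $\kappa(d_\nu,\theta)$, and put
\[
v=(1-\varphi)v_0+\varphi\,|\chi|\,\frac a{|a|}\,\frac{\Phi_\nu(Mx)}{|Mx|^{d_\nu}} .
\]
Again $|v|\le|\chi|$. The bracket in \eqref{local} is affine in $F$ and is $O(|\chi|^2)$ at $F_0$. Therefore
\[
|A-vJ|_g^2-|A-F_0|_g^2=2\varphi\,g_1|a|\,|\chi|\Big(1-\frac{\re\Phi_\nu(Mx)}{|Mx|^{d_\nu}}\Big)+O(|x|^{2d_\nu}).
\]
On the arc $g_1|a||\chi|=(c_\nu+o(1))|x|^{d_\nu}$ uniformly, and the factor in parentheses is nonnegative. The integral over the arc is thus at most
\[
(c_\nu+o(1))\,\kappa(d_\nu,\theta)M^{-1-d_\nu}+O(\eps^{1+2d_\nu}).
\]
Recall that $\md Z$ is empty unless $d<2$. Summing over the arcs we obtain $|v|\le|\chi|$ everywhere and
\begin{equation}\label{cost}
\ell(\Lambda)+\int|A-vJ|_g^2dm\le R+c\,\kappa(d,\theta)M^{-1-d}+o(N^{-1-d}).
\end{equation}

\medskip
\emph{Step 3. Truncation.}
We must pass to a polynomial while keeping the zeros at $\md M$. Put $n_\nu=\lceil d_\nu\rceil$ and $\chi_1=\prod_\nu(1-e^{i(\lambda-\nu)})^{n_\nu}$. This is a polynomial of some degree $D$, and $|\chi_1|\le C|\chi|$.

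By the Paley--Wiener--Schwartz theorem $\Phi_\nu$ is entire. It vanishes at $0$ to order at least $n_\nu$. So $Q_\nu(x)=\Phi_\nu(x)/x^{n_\nu}$ is entire, is bounded on $\mathbb R$, and has spectrum in $[-1,\theta]$. We can write
\[
w:=\frac v{\chi_1}=\tilde w+\sum_\nu w_\nu(x)\,Q_\nu(Mx),\qquad
w_\nu=\varphi\,M^{n_\nu-d_\nu}\,\frac a{|a|}\,\frac{|\chi|}{|x|^{d_\nu}}\,\frac{x^{n_\nu}}{\chi_1},
\]
where the sum is over the roots of non-even order. On their arcs $\tilde w=(1-\varphi)v_0/\chi_1$, and elsewhere $\tilde w=v/\chi_1$. By Step 1 and the inequality $0\le n_\nu-d_\nu<1$, the functions $\tilde w$ and $w_\nu$ are smooth, with $l$th derivatives $O(N\eps^{-l})$ for every $l$.

Let $k$ be an integer outside $[-N,\theta N-D]$. Integration by parts shows that the $k$th Fourier coefficient of $\tilde w$ is $O(N(|k|\eps)^{-l})$. For large $N$ the distance from $k$ to $[-M,\theta M]$ is at least $n=\delta|k|/2$. So the spectrum of $Q_\nu(Mx)e^{-ikx}$ misses $(-n,n)$, and its integral against $w_\nu*\Omega_n$ is zero. All moments of $\Omega$ of positive order vanish, so Taylor's formula gives
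\[
\Big|\int w_\nu(x)Q_\nu(Mx)e^{-ikx}dx\Big|\le\|Q_\nu\|_\infty\|w_\nu-w_\nu*\Omega_n\|_1\le C_ln^{-l}\|w_\nu^{(l)}\|_1 .
\]
This is again $O(N(|k|\eps)^{-l})$. The sum over all such $k$ is $O(N^{2-\varrho l})$, and $l$ is arbitrary.

Let $P_N$ be the part of the Fourier series of $w$ with frequencies in $[-N,\theta N-D]$. We have shown that $\|w-P_N\|_\infty=O(N^{-q})$ for every $q$. Hence
\[
|\chi_1P_N-v|\le C_qN^{-q}|\chi| .
\]
It follows that $F=\chi_1P_NJ$ lies in $\md F_{N,\lfloor\theta N\rfloor}$ and that $F/\chi\in\md E((1+C_qN^{-q})^2\Lambda)$. By Lemma \ref{dual}, $\Delta(F)$ exceeds the left side of \eqref{cost} by at most $O(N^{-q})$. Letting $\delta\to0$ proves \eqref{upper}.

\medskip
\emph{Step 4. The lower bound.}
Choose $F_N\in\md F_{N,L}$ with $\Delta(F_N)\le R_{N,L}+N^{-2-d}$. Let $\Lambda_N$ be the matrix that Lemma \ref{dual} gives for $F_N/\chi$. Then
\begin{equation}\label{split}
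\Delta(F_N)=\Psi(\Lambda_N)+\int\big(|A-F_N|_g^2-|A-F_{\Lambda_N}|_g^2\big)dm .
\end{equation}
The first term is at least $R$, and the integrand is nonnegative. By the upper bound $\Psi(\Lambda_N)\to R$. So the $\Lambda_N$ are bounded and all their limit points minimize $\Psi$. Lemma \ref{noncausal} now gives
\[
\rho_\nu\big(b(\nu)\Lambda_Nb(\nu)^*\big)^{1/2}\to c_\nu .
\]

For each root $\nu$ of order $d$ define, on the whole real line,
\[
\Phi_{N,\nu}(x)=c_\nu^{-1}N^dF_N(\nu+x/N)\,b(\nu)^* .
\]
Its spectrum lies in $[-1,L/N]$. Since $F_N\in|\chi|\md E(\Lambda_N)$, we have $|\Phi_{N,\nu}(x)|\le C|x|^d$ on $\mathbb R$, and $|\Phi_{N,\nu}(x)|\le(1+o(1))|x|^d$ uniformly on bounded sets.

Take a subsequence that realizes the lower limit of $N^{1+d}(R_{N,L}-R)$ and along which every $\Phi_{N,\nu}/|x|^d$ converges weak-star. Denote the limit by $\Phi^\nu/|x|^d$. Then $|\Phi^\nu|\le|x|^d$, and $\Phi_{N,\nu}\to\Phi^\nu$ as tempered distributions. So $\Phi^\nu$ is feasible for $\theta_0$.

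Fix $X>0$. At $\lambda=\nu+x/N$ with $|x|\le X$, relation \eqref{local} and the continuity of $b$ at $\nu$ show that the integrand in \eqref{split} equals
\[
N^{-d}\big[2c_\nu\big(|x|^d-\re\Phi_{N,\nu}(x)\big)+o(1)\big]
\]
uniformly. Keeping only these arcs in \eqref{split}, we get
\[
\liminf N^{1+d}(R_{N,L}-R)\ge\sum_{d_\nu=d}\frac{c_\nu}\pi\int_{-X}^X\big(|x|^d-\re\Phi^\nu(x)\big)dx .
\]
As $X\to\infty$ the right side tends to $\sum c_\nu\md I(\Phi^\nu)\ge c\,\kappa(d,\theta_0)$. \hfill$\square$

\end{document}
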